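# Synchronized dividend barriers for Markov-modulated Brownian motion: the price of loss-making regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a company that maximizes the expected dividends paid until ruin, discounted at a constant rate. Its surplus is a Brownian motion whose drift and strictly positive diffusion coefficient are modulated by an observed Markov chain with $N$ states. A synchronized barrier strategy uses one dividend barrier for each state. These strategies are known to be optimal when all drifts are positive, and they can be suboptimal otherwise. We determine the order of the worst possible loss. If $n$ states have negative drift then, from any given initial condition, the optimal value is at most $8n+1$ times the supremum over synchronized barriers, whatever $N$ and the coefficients. The factor cannot be reduced below $n+1$, even if a liquidation level is added in each state. Moreover, for rational data given in binary and any fixed $\varepsilon\in(0,1)$, approximating the best synchronized barrier within a factor $N^{1-\varepsilon}$ is NP-hard.

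## 1. Introduction

A company that follows a barrier strategy pays out whatever exceeds a fixed level and retains the rest. For a Brownian surplus no strategy does better [2, 7], and the expected payout is explicit [6]. When business conditions vary, it is natural to let the level vary with them. D'Auria and Kella [3] studied such synchronized barriers for a Markov-modulated Brownian motion. They derived differential equations for the expected payout and pointed to its optimization as the company's goal.

Synchronized barriers are optimal when all drifts are positive. This is due to Sotomayor and Cadenillas [12] for two regimes and to Jiang and Pistorius [8] for any finite number. For the related problem with capital injections, see Noba [10] and the references there.

Without injections, a single regime with negative drift changes the picture. The value function need not be concave, and it can pay to liquidate when the surplus is low. Two-regime solutions with a liquidation level are given in [4, 8] under conditions on the parameters, and the same shape is found numerically for a diffusive drift in [11]. These works ask when a strategy of a given form is optimal. They do not bound what a synchronized barrier loses when it is not optimal, and we have found no such bound that is independent of the coefficients.

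This paper shows that the worst-case loss is governed by the number $n$ of regimes with negative drift. Assuming strictly positive diffusion coefficients, the largest ratio between the optimal value and the best barrier value lies between $n+1$ and $8n+1$. The upper bound does not involve the number of other regimes, the transition rates, the sizes of the coefficients or the discount rate. For $n=0$ it gives back the equality of the two values. The lower bound also holds against strategies with a liquidation level in every regime, so these guarantee no constant fraction of the optimum either. The exact constant is left open.

Section 2 describes the model and gives two elementary bounds. Section 3 proves the upper bound. Section 4 constructs, from an arbitrary graph, an environment that yields the lower bound. Section 5 uses the same environments to prove that the best barrier is hard to approximate.

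## 2. Model

Let $W$ be a Wiener process and $J$ an independent irreducible Markov chain on $E=\{1,\dots,N\}$ with rate matrix $Q=(q_{ij})$. Its states are called regimes. Given $\mu(j)\in\mathbb R$, $\sigma(j)>0$, an initial capital $x>0$ and $J(0)=i$, set
$$X(t)=x+\int_0^t\sigma(J(s))\,dW(s)+\int_0^t\mu(J(s))\,ds .$$
A regime $k$ is *loss-making* if $\mu(k)<0$, and $n$ is the number of such regimes.

A *strategy* is a nondecreasing right continuous process $U$, adapted to $(W,J)$, with $U(0-)=0$. The surplus is $Z=X-U$ and the ruin time is $\tau=\inf\{t\ge0:Z(t)\le0\}$. We require $Z(\tau)=0$ when $\tau<\infty$, and payments stop at $\tau$.

Fix a discount rate $\delta>0$ and let $\zeta$ be an independent exponential time with rate $\delta$. With $\Delta=U(\tau\wedge\zeta)$, the value of $U$ is
$$\mathbb E_{x,i}\int_{[0,\tau]}e^{-\delta t}\,dU(t)=\mathbb E_{x,i}[\Delta].$$
Its supremum over all strategies is $V(x,i)$. We use the usual consequence of the strong Markov property: given the past at a stopping time $T\le\tau$, the payments from $T$ on form a strategy started at $(Z(T-),J(T))$.

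For $b\in[0,\infty]^N$, the *synchronized barrier strategy* is
$$U^b(t)=\sup_{s\le t}\big(X(s)-b(J(s))\big)^+ .$$
We write $V^b$ for its value and $v(x,i)=\sup_bV^b(x,i)$. The best levels may depend on $(x,i)$. By truncation, finite levels give the same supremum.

A *liquidation-barrier strategy* $(a,b)$ follows $U^b$ until $Z\le a(J)$ and then pays the remaining surplus. Let $\tilde v$ be the supremum of the values of these strategies, so that $v\le\tilde v\le V$.

Define
$$\mathcal Af(z,j)=\tfrac12\sigma^2(j)f''(z,j)+\mu(j)f'(z,j)-\delta f(z,j)+\sum_kq_{jk}f(z,k).$$
Suppose that $f(\cdot,j)$ is $C^1$ and piecewise $C^2$ with bounded derivatives. For a bounded stopping time $T\le\tau$, Itô's formula gives
$$f(x,i)=\mathbb E_{x,i}\Big[e^{-\delta T}f(Z(T),J(T))+\int_{[0,T]}e^{-\delta t}\,\partial f(t)\,dU(t)-\int_0^Te^{-\delta t}\mathcal Af(Z(t),J(t))\,dt\Big].\tag{1}$$
Here $\partial f(t)$ is the average of $f'(\cdot,J(t))$ over $[Z(t),Z(t-)]$, or its value at $Z(t)$ if there is no jump.

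Let $T_0=\inf\{t:X(t)\le0\}$ and, for $y>0$, let $T_y=\inf\{t:X(t)\ge y\}$. For $S\subset E$ let $H_S=\inf\{t:J(t)\notin S\}$. Note that $\tau\le T_0$ and that $U\le X$ up to ruin.

**Lemma 1.** *For all $y>0$ and $S\subset E$,*
$$y\,\mathbb E_{x,i}\big[e^{-\delta T_y};T_y<T_0\big]\le v(x,i),\qquad \mathbb E_{x,i}\big[e^{-\delta H_S}X(H_S);H_S<T_0\big]\le v(x,i).$$

*Proof.* The second expectation is the value of the barrier that is $\infty$ on $S$ and $0$ elsewhere. The first inequality is clear if $y\le x$, because $v(x,i)\ge x$.

For $y>x$, let $f(z,j)=y\,\mathbb E_{z,j}[e^{-\delta T_y};T_y<T_0]$. This function is smooth on $[0,y]$ and solves $\mathcal Af=0$ with $f(0,j)=0$ and $f(y,j)=y$. Choose $b(j)\in[0,y)$ maximizing $f(z,j)-z$ on $[0,y]$. Then $f'(b(j),j)=1$ if $b(j)>0$, and $f(z,j)-f(b(j),j)\le z-b(j)$ for $b(j)\le z\le y$. Hence $\partial f\le1$ whenever $U^b$ pays, and (1) gives $f(x,i)\le V^b(x,i)$. ∎

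## 3. Performance of synchronized barrier strategies

**Theorem 1.** *In every model of Section 2 with $n$ loss-making regimes,*
$$V(x,i)\le(8n+1)\,v(x,i)\qquad\text{for all }x>0,\ i\in E .$$

We attach to each loss-making regime a critical scale. For payouts below that scale, little is lost by liquidating on entering the regime. For payouts well above the scales of all the regimes that are kept, the problem is close to a concave one, which a barrier solves. The total payout splits into $O(n)$ ranges, and each range contributes $O(v)$.

### 3.1. Critical scales

Let $\phi_\theta(z)=\theta z/(\theta+z)$, with $\phi_0=0$. This function increases in $\theta$ and in $z$, and $z\wedge\theta\le2\phi_\theta(z)$.

For a loss-making regime $k$, let $\theta_k$ be the largest $\theta\in[0,|\mu(k)|/\delta]$ such that
$$\mathbb E_{x,k}[\phi_\theta(\Delta)]\le x\quad\text{for all }x>0\text{ and all strategies.}\tag{2}$$
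It exists by monotone convergence.

For $S\subset E$, let $V_S(x,i)$ be the supremum of the expected discounted dividends paid strictly before $H_S$. It is nondecreasing in $x$, and $V_E=V$. The main step is the following comparison.

**Proposition 1.** *Let $S\subset E$ and*
$$\Theta>2\sum_{k\in S,\ \mu(k)<0}\theta_k .$$
*There is $b\in[0,\infty)^N$ such that*
$$V^b(x,i)\ge(1-\Theta/x)\,V_S(x,i)-\Theta\qquad\text{for all }x\ge\Theta,\ i\in E .$$

To prove it we construct a concave solution of the dynamic programming equation, with a boundary condition that replaces $F(0)=0$. Treating one regime at a time, and obtaining concavity from the equation for the second derivative, are ideas from [8]. The additional ingredients are the boundary condition and the estimate (5) below.

### 3.2. A single regime

**Lemma 2.** *Fix $\Theta,\sigma>0$, $\mu\in\mathbb R$, $q\ge0$ and $\lambda=q+\delta$. Let $\Phi$ be a concave Lipschitz function on $[0,\infty)$ whose slope tends to $q$ at infinity. One can assign to $\Phi$ a level $b\ge0$ and a concave $f\in C^2[0,\infty)$ with the following properties.*

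*(a) The function $\frac12\sigma^2f''+\mu f'-\lambda f+\Phi$ vanishes on $[0,b]$ and is nonpositive on $[b,\infty)$. Moreover $f'=1$ on $[b,\infty)$.*

*(b) We have $f(0)\le\Theta(f'(0)-1)$. If this inequality is strict, then*
$$\mu f'(0)-\lambda f(0)+\Phi(0)=0,\qquad \Phi'(0)-\lambda f'(0)\ge-\delta .$$

*(c) If $\Phi_m\to\Phi$ pointwise, and the slopes of $\Phi_m$ and the levels $b_m$ are uniformly bounded, then $f_m\to f$ uniformly.*

*Proof.* The function $\rho=\lambda-\Phi'$ is nondecreasing with limit $\delta$. Put $\beta=\inf\{y:\rho(y)>0\}$. Let $\kappa$ solve
$$\tfrac12\sigma^2\kappa''-\mu\kappa'-\lambda\kappa=0,\qquad\kappa(0)=0,\quad\kappa'(0)=2/\sigma^2 .$$
Then $\kappa'>0$ and $\kappa'(y)\to\infty$. For $b\ge0$ define $f_b$ by
$$f_b'(z)=1+\int_{z\wedge b}^b\kappa(y-z)\rho(y)\,dy,\qquad\lambda f_b(b)=\mu+\Phi(b).$$
This function is $C^2$. The expression in (a) vanishes at $b$. Its derivative is $0$ almost everywhere on $(0,b)$ and $-\rho$ on $(b,\infty)$. So (a) holds whenever $b\ge\beta$.

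Direct computation gives
$$\psi_1(b):=f_b''(0)=-\int_0^b\kappa'(y)\rho(y)\,dy,$$
$$\psi_2(b):=f_b(0)-\Theta(f_b'(0)-1)=\frac{\mu+\Phi(0)}\lambda-\int_0^b\Big(\frac1\lambda+\int_0^y\kappa+\Theta\kappa(y)\Big)\rho(y)\,dy .$$
Both functions decrease strictly to $-\infty$ on $[\beta,\infty)$, and $\psi_1(\beta)\ge0$. Let $b$ be the unique zero of $\psi=\max(\psi_1,\psi_2)$ in $[\beta,\infty)$, and let $f=f_b$.

On $(0,b)$ the function $\xi=f''$ satisfies $\frac12\sigma^2\xi''+\mu\xi'-\lambda\xi=-\Phi''\ge0$ in the sense of distributions. Also $\xi(0)\le0=\xi(b)$. By the maximum principle, $f$ is concave.

The first claim in (b) is $\psi_2(b)\le0$. If it is strict then $f''(0)=0$, and the equation at $0$ gives the stated equality. If $b=0$, the last inequality follows from $f'(0)=1$ and $\Phi'(0)\ge q$. If $b>0$, then $f'''(0+)\le0$ because $f''\le0=f''(0)$. Differentiating the equation at $0+$ gives $\Phi'(0)-\lambda f'(0)\ge0$.

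For (c), concavity implies that $\rho_m\to\rho$ boundedly almost everywhere. Along any subsequence with $b_m\to b'$ we have $f_m\to f_{b'}$ uniformly, $\psi(b')=0$, and $\rho\ge0$ almost everywhere beyond $b'$. If $b'\ge\beta$, then $b'=b$. Otherwise $\rho=0$ almost everywhere on $(b',\beta)$, so $\psi(\beta)=0$, $b=\beta$ and $f_{b'}=f_b$. ∎

### 3.3. Boundary conditions: proof of Proposition 1

*Step 1: a fixed point.* Put $\bar\mu=\max_j|\mu(j)|$, $c_1=\bar\mu/\delta$ and $c_2=1+c_1/\Theta$. Let $\mathcal C$ be the set of functions $F$ on $[0,\infty)\times E$ such that:

- $F(z,j)=z$ for $j\notin S$;
- for $j\in S$, $F(\cdot,j)$ is concave with slopes in $[1,c_2]$, and $-\Theta\le F(z,j)-z\le c_1$.

This set is convex, and it is compact for locally uniform convergence.

Given $F\in\mathcal C$ and $j\in S$, apply Lemma 2 with the coefficients of regime $j$, with $q=-q_{jj}$, and with $\Phi=\sum_{k\ne j}q_{jk}F(\cdot,k)$. Call the result $(b(j),f_j)$. Since $f_j'\ge1$ and $\lambda f_j(b(j))=\mu(j)+\Phi(b(j))$,
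$$f_j(z)-z\le f_j(b(j))-b(j)\le c_1-\delta b(j)/\lambda .\tag{3}$$

If equality holds in (b), then $f_j(0)\ge0$ and $f_j'(0)=1+f_j(0)/\Theta\le c_2$. Otherwise $\lambda f_j'(0)\le qc_2+\delta\le\lambda c_2$ and $\lambda f_j(0)\ge-\bar\mu c_2-q\Theta$. In both cases the slopes of $f_j$ lie in $[1,c_2]$, and (3) bounds $b(j)$ uniformly in $F$.

Put $d_j=(-\Theta-f_j(0))^+$ and replace $F(z,j)$ by
$$\min\{f_j(z)+d_j,\ z+c_1\},\qquad j\in S .$$
This maps $\mathcal C$ into itself, and it is continuous by (c). The Schauder–Tychonoff theorem provides a fixed point, which we now call $F$.

If $d_j=0$, then $F(\cdot,j)=f_j$ by (3). If $d_j>0$, then $F(0,j)=-\Theta$ and $F(\cdot,j)=f_j+d_j$ near zero. For all $j\in E$ define
$$u_j=F'(0,j),\qquad h_j=F(0,j)+\Theta,\qquad\ell_j=\Theta-h_j/u_j .$$
Then $0\le\ell_j\le\Theta$. Also $\ell_j=0$ outside $S$, and $\ell_j=\Theta$ if $d_j>0$.

Whenever $\ell_j>0$, the inequality in (b) is strict for $f_j$. Since $F(0,j)\ge f_j(0)$, it follows that
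$$\mu(j)u_j+\sum_kq_{jk}h_k-\delta h_j\le-\delta\Theta,\qquad\sum_kq_{jk}u_k-\delta u_j\ge-\delta .\tag{4}$$

*Step 2: a covering argument.* We claim that
$$\max_j\ell_j\le2\sum_{k\in S,\ \mu(k)<0}\theta_k .\tag{5}$$

For $s,z\ge0$ let $g_s(z,j)=u_j(\ell_j-s-z)^+$. This is the positive part of the affine function $\hat g(z,j)=(\Theta-s-z)u_j-h_j$. At a point where $g_s>0$ we have $\ell_j>0$ and $\Theta-s-z>0$. There (4) gives
$$\mathcal Ag_s\ge\mathcal A\hat g\ge-\delta(\Theta-s-z)+\delta\Theta\ge0 .$$
For $z>\ell_j-s$ we have $\mathcal Ag_s(z,j)=\sum_{k\ne j}q_{jk}g_s(z,k)\ge0$. The kinks of $g_s$ are convex. By the Itô–Tanaka formula, $e^{-\delta t}g_s(X(t),J(t))$ stopped at $T_0$ is therefore a bounded submartingale.

Fix $r\in[0,\max_j\ell_j)$ and choose $k$ maximizing $u_j((\ell_j-r)^+)^2$. Then $\ell_k>r$, so $k\in S$. Put $\theta=(\ell_k-r)/2$ and $g=g_{r+\theta}/u_k$, so that $g(z,k)=(\theta-z)^+$.

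If $y=\ell_j-r>0$, the choice of $k$ gives $u_j/u_k\le4\theta^2/y^2$. Using $4w(y-w)\le y^2$ with $w=\theta+z$, we obtain
$$g(z,j)\le\frac{4\theta^2(y-\theta-z)^+}{y^2}\le\frac{\theta^2}{\theta+z}=\theta-\phi_\theta(z).\tag{6}$$
The bound $g(z,j)\le\theta-\phi_\theta(z)$ is trivial when $\ell_j\le r$.

In particular $g(0,j)\le\theta=g(0,k)$ for every $j$. Hence
$$0\le\mathcal Ag(0,k)\le-\mu(k)-\delta\theta .$$
So $k$ is loss-making and $\theta\le|\mu(k)|/\delta$.

Now take any strategy started at $(x,k)$. On $\{\tau<\zeta\}$ we have $\Delta=X(\tau)$, and $\phi_\theta\le\theta$ everywhere. By (6) and optional stopping,
$$\mathbb E_{x,k}[\phi_\theta(\Delta)]\le\theta-\mathbb E_{x,k}\big[e^{-\delta\tau}g(X(\tau),J(\tau));\tau<\infty\big]\le\theta-g(x,k)\le x .$$
Thus $\theta\le\theta_k$, which means that $r\in[\ell_k-2\theta_k,\ell_k)$. These intervals, taken over the loss-making $k\in S$, cover $[0,\max_j\ell_j)$. This proves (5).

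*Step 3: comparison.* By (5) and the choice of $\Theta$, every $\ell_j$ is less than $\Theta$. So $d_j=0$ and $F(\cdot,j)=f_j$ for all $j\in S$.

Consequently $F'\ge1$, $F+\Theta\ge0$, and $\mathcal A(F+\Theta)\le0$ in the regimes of $S$. Applying (1) up to time $\tau\wedge H_S$ gives
$$V_S\le F+\Theta .$$

Set $b(j)=0$ for $j\notin S$ and use the strategy $U^b$. Before ruin we have $J\in S$ and $Z\le b(J)$, so $\mathcal AF=0$ along the path. Differentiating this equation shows that $F'(\cdot,j)$ is $C^2$ on $[0,b(j)]$ and satisfies $\mathcal AF'=0$ there. On $[b(j),\infty)$ we have $F'=1$ and $F''=0$. Applying (1) to $F$ and to $F'$ yields
$$F(x,i)=V^b(x,i)+\mathbb E_{x,i}[e^{-\delta\tau}F(0,J(\tau))],\qquad F'(x,i)=\mathbb E_{x,i}[e^{-\delta\tau}F'(0,J(\tau))].$$
Since $F(0,j)\le\Theta F'(0,j)$ for every $j$, we get $V^b\ge F-\Theta F'$.

Finally, $F+\Theta$ is concave and nonnegative, so $F'(x,i)\le(F(x,i)+\Theta)/x$. For $x\ge\Theta$ this gives
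$$V^b\ge(1-\Theta/x)(F+\Theta)-\Theta\ge(1-\Theta/x)V_S-\Theta .\qquad∎$$

### 3.4. Gluing the scales: proof of Theorem 1

Fix $(x,i)$, a strategy and $\eta>0$, and write $v=v(x,i)$. Label the loss-making regimes $1,\dots,n$ so that $\theta_1\le\dots\le\theta_n$. For $0\le k\le n$ put
$$S_k=E\setminus\{k+1,\dots,n\},\qquad R_k=8(\eta+\theta_1+\dots+\theta_k).$$
Let $\Delta_k$ be the part of $\Delta$ paid strictly before $H_{S_k}$, so that $\Delta_n=\Delta$. We need three estimates.

First, $\Delta>y$ implies $T_y<T_0$ and $T_y\le\zeta$. By Lemma 1,
$$\mathbb P(\Delta>y)\le v/y .\tag{7}$$

Second, let $k<n$. At time $H=H_{S_k}$ the chain enters a regime whose critical scale is at least $\theta_{k+1}$, and the surplus is at most $X(H)$. By (2) and Lemma 1,
$$\mathbb E[(\Delta-\Delta_k)\wedge\theta_{k+1}]\le2\,\mathbb E[\phi_{\theta_{k+1}}(\Delta-\Delta_k)]\le2\,\mathbb E[e^{-\delta H}X(H);H<T_0]\le2v .\tag{8}$$

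Third, we claim that
$$\mathbb E[\Delta_0]\le v,\qquad\mathbb E[(\Delta_k-R_k)^+]\le3v\quad(1\le k\le n).\tag{9}$$
The first inequality is Proposition 1 for $S_0$, with $\Theta\downarrow0$. For the second, write $R=R_k$. At most $R$ is paid strictly before $T_R$, so
$$\mathbb E[(\Delta_k-R)^+]\le I:=\mathbb E\big[e^{-\delta T_R}V_{S_k}(X(T_R),J(T_R));T_R<T_0\big].$$

Let $b$ be given by Proposition 1 for $S_k$ and $\Theta=R/4$, and raise all its levels by $R$. Before stopping at ruin, $U^{b+R}=(U^b-R)^+$. The raised strategy is therefore ruined no earlier, and $V^{b+R}\ge V^b-R$. At capitals of at least $R$ this gives
$$V^{b+R}\ge\tfrac34V_{S_k}-\tfrac54R .$$
The raised strategy pays nothing before $T_R$. Using Lemma 1 once more,
$$v\ge V^{b+R}(x,i)\ge\tfrac34I-\tfrac54R\,\mathbb E[e^{-\delta T_R};T_R<T_0]\ge\tfrac34I-\tfrac54v .$$
Hence $I\le3v$, which proves (9).

Now split $\mathbb E[\Delta]=\int_0^\infty\mathbb P(\Delta>y)\,dy$ into the following ranges, where $1\le k\le n$.

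- The range $[0,R_0]$ contributes at most $8\eta$.
- The range $[R_{k-1},R_{k-1}+\theta_k]$ contributes $\mathbb E[(\Delta-R_{k-1})^+\wedge\theta_k]$. By (8), this is at most $\mathbb E[(\Delta_{k-1}-R_{k-1})^+]+2v$.
- The range $[R_{k-1}+\theta_k,R_k]$ has endpoints in ratio at most $8$. By (7), it contributes at most $v\log8$.
- The range $[R_n,\infty)$ contributes $\mathbb E[(\Delta_n-R_n)^+]$.

Adding these and using (9),
$$\mathbb E[\Delta]\le8\eta+\big(1+(5+\log8)n\big)v .$$
Since $5+\log8<8$, letting $\eta\downarrow0$ and taking the supremum over strategies completes the proof. ∎

## 4. Environments built from a graph

**Theorem 2.** *For every $n\ge0$ and $\varepsilon>0$ there are a model with $4n+2$ regimes, exactly $n$ of them loss-making, and an initial condition at which*
$$V\ge(n+1-\varepsilon)\,\tilde v\ge(n+1-\varepsilon)\,v .$$

The mechanism is as follows. A profitable regime is usually entered with little capital, and then its income should be paid out. On rare occasions it is entered with a large capital, which is needed to survive a coming loss and reach a much larger income. One barrier cannot serve both purposes.

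We encode the edges of a graph by conflicts of this kind. Aouad, Farias, Levi and Segev [1] use a similar device for assortment optimization, in which a frequent small reward blocks a rare large one. Our examples have coefficients of widely different orders of magnitude.

Let $\Gamma$ be a graph on $\{1,\dots,m\}$ with independence number $\alpha(\Gamma)$. Let $\omega_k$ be the word that lists, in increasing order, the neighbours of $k$ that are smaller than $k$. Let $\mathcal W$ be the set of nonempty prefixes of the words $\omega_1,\dots,\omega_m$, and put $N=1+m+3|\mathcal W|$.

**Proposition 2.** *There is an absolute constant $c$ with the following property. For every $\Gamma$ and every integer $M\ge cN^3$, one can construct a model with $N$ regimes, exactly $|\mathcal W|$ of them loss-making, and an initial condition at which*
$$V\ge m-cN^3/M,\qquad\alpha(\Gamma)-cN^3/M\le v\le\tilde v\le\alpha(\Gamma)+cN^3/M .$$
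*The data $Q,\mu,\sigma^2,\delta,x$ are rational and can be computed in time polynomial in $N$ and $\log M$. From any $(a,b)$ one can read off an independent set whose size is at least the value of $(a,b)$ minus $cN^3/M$.*

For the complete graph on $n+1$ vertices we have $|\mathcal W|=n$ and $\alpha(\Gamma)=1$. Theorem 2 follows by taking $M$ large. The rest of this section proves Proposition 2. All implied constants are absolute.

### 4.1. Construction

For $e\in\mathcal W$, let $\bar e$ be its last letter and $e^-$ the word without that letter. List vertex $1$, then the words ending in $1$, then vertex $2$, then the words ending in $2$, and so on. Give the $j$-th object in the list the scale $M^{6j}$, and denote the scales by $s_k$ and $s_e$. Put $\varpi_\emptyset=1$ and $\varpi_e=1/(M^5s_e)$.

The regimes are $C_\emptyset$, one regime $G_k$ for each vertex, and three regimes $A_e,B_e,C_e$ for each $e\in\mathcal W$. We take $\delta=1$ and start in $C_\emptyset$ with $x=1/M$. Each regime has two parameters $\nu^\pm$:

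| regime | $C_\emptyset$ | $A_e$ | $G_k$ | $B_e$ | $C_e$ |
|---|---|---|---|---|---|
| $\nu^+$ | $M^{-1}$ | $Ms_e$ | $s_k$ | $1$ | $s_e$ |
| $\nu^-$ | $M^{-2}$ | $M^{-2}$ | $M^{-2}$ | $s_e$ | $s_e$ |

The nonzero transition weights are
$$p(A_e,G_{\bar e})=p(G_{\bar e},B_e)=p(B_e,C_e)=\frac1M,$$
$$p(C_{e^-},A_e)=\frac1{M^2s_e\varpi_{e^-}},\qquad p(C_{\omega_k},G_k)=\frac1{s_k\varpi_{\omega_k}} .$$
All of them are at most $1/M$, and the transition graph has no cycles. For a regime $r$ set $\lambda(r)=(1-\sum_{r'}p(r,r'))^{-1}$, which lies in $[1,2]$, and
$$q_{rr'}=\lambda(r)p(r,r')\quad(r'\ne r),\qquad\mu=\lambda(\nu^+-\nu^-),\qquad\sigma^2=2\lambda\nu^+\nu^- .$$
The loss-making regimes are exactly the $B_e$.

We regard the process as killed at $\zeta$. A sojourn in $r$ then lasts an exponential time with rate $\lambda(r)$. It ends with a jump to $r'$ with probability $p(r,r')$, independently of the path of $X$ during the sojourn.

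We use three facts from the Wiener–Hopf factorization of Brownian motion [9, Chapter 6]. They concern the increment of $X$ during a sojourn.

- Its maximum $\xi$ is exponential with mean $\nu^+$.
- Its *depth*, the absolute value of its minimum, is exponential with mean $\nu^-$.
- Its *rebound*, the final value minus the minimum, is exponential with mean $\nu^+$ and is independent of the depth.

To make the chain irreducible, add jumps to $C_\emptyset$ from every other regime at rate $M^{-14N}$. Such a jump occurs before $\zeta$ with probability at most $M^{-14N}$. Moreover $\Delta\le\sup_{t\le\zeta}X(t)$, which has $L^2$ norm $O(M^{6N})$. By the Cauchy–Schwarz inequality, the added jumps change the value of each strategy considered below by $O(1/M)$. We ignore them from now on.

### 4.2. Lower bounds on the expected payout

The *route of $k$* starts at $C_\emptyset$. For the successive nonempty prefixes $e$ of $\omega_k$ it passes through $A_e,G_{\bar e},B_e,C_e$, and it then jumps to $G_k$. Its probability is exactly $1/s_k$.

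Condition on this route, and suppose that nothing is paid before $G_k$. A company that survives a sojourn leaves it with at least the rebound. We use that an exponential variable with mean $\nu$ is below an independent variable $Y\ge0$ with probability at most $\mathbb E[Y]/\nu$.

- Ruin in $C_\emptyset$ has probability $e^{-M}$.
- Ruin in $A_e$ requires its depth to exceed the rebound in $C_{e^-}$. This has probability at most $1/M$.
- Ruin in $G_{\bar e}$, $B_e$ or $C_e$ requires the sum of their depths to exceed the rebound in $A_e$. This has probability at most $3/M$.

The company therefore reaches $G_k$ with conditional probability $1-O(N/M)$. Its surplus $z$ is then at least the rebound in $C_{\omega_k}$.

Use the barrier $1$ in $G_k$. For $z\le1$, the one-regime formula [6] gives the expected payout during the sojourn as
$$\frac{e^{z/s_k}-e^{-M^2z}}{s_k^{-1}e^{1/s_k}+M^2e^{-M^2}}\ge s_k\,(1-O(1/M))\,(1-e^{-M^2z}).$$
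For $z>1$ the payout is larger than for $z=1$. The rebound $Y$ in $C_{\omega_k}$ satisfies $\mathbb E[e^{-M^2Y}]\le1/M$. So the route of $k$ contributes at least $1-O(N/M)$ to the value.

Consider the strategy that applies the barrier $1$ in $G_k$ when $G_k$ is entered from $C_{\omega_k}$, and pays nothing otherwise. It collects all $m$ contributions, so $V\ge m-O(N^2/M)$.

Next let $\mathcal I$ be an independent set. Put $b(G_k)=1$ for $k\in\mathcal I$ and $b=\infty$ elsewhere. The route of $k\in\mathcal I$ meets no finite barrier before $G_k$. Hence $v\ge\alpha(\Gamma)-O(N^2/M)$.

### 4.3. Upper bound for liquidation-barrier strategies

Fix $(a,b)$ and let $\mathcal I=\{k:b(G_k)\le Ms_k\}$. Say that the company is *alive* if it has not been ruined, liquidated or killed.

Let $\gamma_e\varpi_e$ be the probability that it enters $C_e$ alive and is neither ruined nor liquidated during that sojourn. In particular $\gamma_\emptyset\le1$. It enters $A_e$ alive with probability $\gamma_{e^-}/(M^2s_e)$, and it enters $G_k$ alive from $C_{\omega_k}$ with probability $\gamma_{\omega_k}/s_k$.

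We show by induction on $\bar e$ that
$$\gamma_e\le\mathbf 1\{e\text{ has no letter in }\mathcal I\}+O(N^2/M)\le2 .\tag{10}$$

Let $\bar e=k$. The event that $\xi>M\nu^+$ in some sojourn has probability at most $Ne^{-M}$, so it contributes $O(1/M)$ to $\gamma_e$.

There are two kinds of entrance to $G_k$. For each we record a scale $s$, a bound $\pi$ on the probability of using it alive, and a bound $L$ on the surplus at the starts of $B_e$ and $C_e$. The bound $L$ is valid outside the event just discarded.

- From $C_{\omega_k}$: here $s=s_k$, $\pi=2/s$ and $L=2Ms$.
- From $A_f$ with $\bar f=k$: here $s=s_f$, $\pi=2/(M^3s)$ and $L=2M^2s$.

In both cases $\pi L^2\le8M^2s$. The chain continues through $B_e$ to $C_e$ with probability $M^{-2}$. We distinguish three cases.

If $s<s_e$, survival requires both depths to be at most $L$. The contribution to $\gamma_e$ is at most
$$\pi M^{-2}(L/s_e)^2/\varpi_e\le8M^5s/s_e\le8/M .$$

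If $s>s_e$, the contribution is at most $\pi M^{-2}/\varpi_e=2s_e/s\le2M^{-6}$.

If $s=s_e$, the entrance is from $A_e$ and the contribution is at most $\gamma_{e^-}$. If in addition $k\in\mathcal I$, the company leaves $G_k$ with at most $Ms_k$. It then survives $B_e$ with probability at most $Ms_k/s_e\le M^{-5}$.

Summing over the entrances gives
$$\gamma_e\le\gamma_{e^-}\mathbf 1\{k\notin\mathcal I\}+O(N/M).$$
Words have at most $N$ letters, so (10) follows.

Now let $P(r)$ be the probability of entering $r$ alive. Let $z(r)$ be the expectation, on that event, of the surplus at entrance before any payment. Put $y(r)=\nu^+(r)P(r)$. Then
$$y(C_\emptyset),\ y(A_e),\ y(B_e)\le\frac2M,\qquad y(G_k)\le\gamma_{\omega_k}+\frac{2N}{M^3},\qquad y(C_e)\le\frac{z(B_e)}M .$$
The last bound holds because a surplus $z$ survives $B_e$ with probability at most $z/s_e$. Also $z(C_\emptyset)=1/M$, and for every other regime
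$$z(r')\le\frac1M\sum_{r:\,p(r,r')>0}\big(z(r)+y(r)\big).$$
Induction along the transition graph gives $y(r)\le3$ and $z(r)\le4N/M\le1$ for every $r$.

The payout during a sojourn is at most the surplus at entrance plus $\xi$. Its expectation is thus at most $z(r)+y(r)$. This is $O(N/M)$ unless $r$ is one of the $G_k$, in which case it is at most $\gamma_{\omega_k}+O(N/M)$.

For $k\notin\mathcal I$ we can say more. If $G_k$ is entered with surplus $z$, the barrier pays at most $z+(\xi-Ms_k)^+$. A liquidation pays at most $z$, since it takes place either at once or on reaching a level below $z$. The expected payout in $G_k$ is therefore at most
$$2z(G_k)+y(G_k)e^{-M}=O(N/M).$$

By (10), the value of $(a,b)$ is at most
$$\big|\{k\in\mathcal I:\omega_k\text{ has no letter in }\mathcal I\}\big|+O(N^3/M).$$
The set displayed is independent, because the smaller of two adjacent vertices is a letter in the word of the larger. This completes the proof of Proposition 2. ∎

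## 5. Computing the best synchronized barrier

An instance now consists of rational $Q,\mu,\sigma^2,\delta,x$, written in binary, and an initial regime.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm can do either of the following on all instances:*

*(i) return a number between $v/N^{1-\varepsilon}$ and $v$;*

*(ii) return levels $b$ with $V^b\ge v/N^{1-\varepsilon}$.*

*The same holds for $\tilde v$ and liquidation-barrier strategies.*

*Proof.* We use Zuckerman's theorem [13]: for every $\eta>0$, it is NP-hard to approximate the independence number of a graph with $m_0$ vertices within a factor $m_0^{1-\eta}$. To keep $N$ close to the number of vertices, we pass to a lexicographic power, a standard tool in such reductions [5].

Given $\Gamma_0$ on $\{1,\dots,m_0\}$, let $t=\lceil2/\varepsilon\rceil$. The vertices of $\Gamma$ are the $t$-tuples of vertices of $\Gamma_0$, numbered in lexicographic order. Two tuples are adjacent if their entries at the first differing coordinate are adjacent in $\Gamma_0$. Induction on $t$ gives $\alpha(\Gamma)=\alpha(\Gamma_0)^t$.

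The word $\omega_k$ consists of $t$ consecutive blocks. Block $r$ lists the smaller neighbours that first differ from $k$ at coordinate $r$, and it has at most $m_0^{t-r+1}$ letters. The first $r$ blocks depend only on the first $r$ coordinates of $k$. Hence
$$|\mathcal W|\le\sum_{r=1}^tm_0^r\,m_0^{t-r+1}=t\,m_0^{t+1},\qquad N\le5t\,m_0^{t+1}.$$

Apply Proposition 2 with $M=\lceil2cN^3\rceil$. The model is built in polynomial time, and both $v$ and $\tilde v$ are within $1/2$ of $\alpha(\Gamma)\ge1$. An algorithm as in (i) therefore determines $\alpha(\Gamma)$ within a factor $3N^{1-\varepsilon}$. So does an algorithm as in (ii), by taking the independent set read off from its output, or a single vertex if that set is empty.

Taking $t$-th roots determines $\alpha(\Gamma_0)$ within a factor
$$\big(3N^{1-\varepsilon}\big)^{1/t}=O_\varepsilon\big(m_0^{(1+1/t)(1-\varepsilon)}\big)=O_\varepsilon\big(m_0^{1-\varepsilon/2}\big).$$
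By Zuckerman's theorem this implies $\mathrm P=\mathrm{NP}$. ∎
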